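# Exact Sparsest Vertex-Cuts in Planar Graphs with Arbitrary Costs, and the Width of Optimal Cuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amir, Krauthgamer and Rao approximated the minimum quotient vertex-cut of a planar graph by a cut shaped like a tree of cycles. We ask how complicated an *exactly* optimal vertex-cut has to be. Our measure is the *width* of the cut: the treewidth of the graph obtained by contracting each component that the cut leaves. For planar graphs with nonnegative integer vertex costs and weights, of total weight $W$, the worst-case answer is $\Theta(\log W)$ for minimum quotient vertex-cuts and $\Theta(\log\log W)$ for sparsest vertex-cuts.

Despite this unbounded width, we give a randomized algorithm that finds a sparsest vertex-cut of a planar graph in time polynomial in $W$ and the input length. For binary weights, where the problem is NP-hard, we obtain a randomized fully polynomial approximation scheme. For minimum quotient vertex-cuts our exact algorithm is deterministic but slower, with running time $n^{O(\log W)}$.

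**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Gammoid, planar graph, quotient cut, sparsest cut, treewidth, vertex separator

## 1. INTRODUCTION

Divide-and-conquer algorithms on graphs need cheap sets of vertices whose removal separates much weight. Let $G(V,E)$ be a connected $n$-vertex graph with nonnegative integer vertex costs $c$ and vertex weights $w$, and let $W:=w(V)$. A *vertex-cut* is a partition $(A,B,C)$ of $V$ with no edge between $A$ and $B$; either of $A,B$ may be empty. Its *quotient* and its *sparsity* are, respectively,

$$\frac{c(C)}{\min\{w(A),w(B)\}+w(C)}\qquad\text{and}\qquad\frac{c(C)}{w(A\cup C)\,w(B\cup C)}.$$

A zero denominator gives the value $\infty$.

For the corresponding edge-cut problems in planar graphs, some optimal solution is a single cycle of the dual. Amir, Krauthgamer and Rao [2] observed that a single cycle can be arbitrarily bad for vertex-cuts. They used trees of cycles instead, and optimized over them with a dynamic program that remembers a constant number of cut vertices, called pebbles. They also showed that trees of cycles can lose a factor of $4/3$. This raises the question of what structure is needed in order to lose nothing.

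Call the components of $G-C$ the *cells* of the cut. The *contact graph* is obtained from $G$ by contracting every cell to one vertex, and the *width* of the cut is the treewidth of this graph. Informally, the width is the number of objects that a dynamic program must remember while assembling the cut. We determine how large the width of an optimal cut has to be, and we show that for sparsity this is no obstacle to an efficient algorithm.

### 1.1 Related work

Following work of Rao [12], Park and Phillips [9] solved the planar edge-cut problems exactly in *pseudo-polynomial* time, meaning time polynomial in $W$ and the input length. They also proved weak NP-hardness. Abboud, Cohen-Addad and Klein [1] improved the running time, and Patel [10] treated graphs of bounded genus.

For planar quotient vertex-cuts with general costs and weights, [2] achieves approximation ratio $7/3+\epsilon$ in pseudo-polynomial time, with better ratios in special cases. Feige, Hajiaghayi and Lee [3] approximate sparsity within a constant factor in graphs excluding a fixed minor. We know of no published guarantee better than a constant factor for either problem with general costs. Fukuyama [4] proved NP-hardness of weighted planar separators, where balance is a hard constraint.

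Our algorithm uses the linear-algebraic method behind the cut-covering theorems of Kratsch and Wahlström [6], which builds on work of Lovász [7] and Marx [8].

### 1.2 Our results

Every connected planar graph has a minimum quotient vertex-cut of width $O(\log W)$ and a sparsest vertex-cut of width $O(\log\log W)$. Both bounds are tight in the worst case (Theorem 5.1). In particular, no family of cuts of bounded width always contains an optimum.

Our main result is a randomized pseudo-polynomial algorithm that finds a sparsest vertex-cut in a planar graph with arbitrary costs and weights (Theorem 5.2). It implies a randomized fully polynomial approximation scheme (Corollary 5.3). Planar edge-cuts are a special case, as are cuts in hypergraphs with planar incidence graphs: pass to the incidence graph, give the (hyper)edges weight zero, and give the original vertices prohibitive cost.

For minimum quotient vertex-cuts in planar graphs we obtain an exact deterministic algorithm with running time $n^{O(\log W)}$ (Theorem 5.4). We do not obtain a pseudo-polynomial algorithm for this objective.

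### 1.3 Techniques

Moving whole cells from one side of a cut to the other never creates a new cut vertex; [2] uses this freedom to make one side connected. We use it to show that, as a breadth-first search explores the cells of an optimal cut, the unexplored weight is halved at each step for the quotient and squared for sparsity. For sparsity this gives a spanning tree whose root paths cross the cut $O(\log\log W)$ times. Guessing these crossings takes time $n^{O(\log\log W)}$.

To reach polynomial time we make the guesses cheaper. At relative weight scale $\tau$, the search can be restricted to cut vertices that receive substantial flow from three different directions. A capacitated version of the argument in [6] confines such vertices to a list of size $\tau^{-O(1)}$, computed without knowing the cut. The search needs only two steps at each scale $\tau_j=2^{-2^j}$. The product of the list sizes is therefore polynomial in the last one.

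The dynamic program does not ensure that its partial solutions fit together in the plane. As in [9] and [2], it optimizes over a larger class of objects, and an averaging argument then extracts a genuine cut.

**Organization.** Section 2 sets up notation and proves the lower bounds on width. Section 3 proves the structural theorems, Section 4 gives the dynamic program, and Section 5 combines them.

## 2. PRELIMINARIES

For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ that have a neighbor in $X$. We assume $W\ge4$, scaling the weights if necessary. Running times suppress factors polynomial in the bit length of the costs.

### 2.1 Reduced costs

Until Section 5 we divide all weights by $W$. Thus $w(V)=1$ and every weight is a multiple of $1/W$. Let $a,b,\gamma$ be the weights of $A,B,C$. Since $(a+\gamma)(b+\gamma)=ab+\gamma$, both objectives take the form

$$\frac{c(C)}{\Phi(a,b)+\gamma},$$

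where $\Phi(a,b)=\min\{a,b\}$ for the quotient and $\Phi(a,b)=ab$ for sparsity. We call this ratio the *value* of the cut, and let $\lambda$ be the minimum value.

An instance is *degenerate* if $\lambda=0$ or some cut $(V\setminus\{v\},\emptyset,\{v\})$ is optimal. Such instances are solved by trying each $v$ and by examining the components left after deleting all vertices of cost zero.

For a nondegenerate instance, define the *reduced cost* $\hat c(v):=c(v)/\lambda-w(v)$. Every vertex-cut satisfies

$$\hat c(C)\ge\Phi(w(A),w(B)).\tag{1}$$

A cut with a positive denominator is optimal if and only if equality holds. Applying (1) to single vertices shows that $\hat c\ge0$.

### 2.2 The canonical cut and defects

In a nondegenerate instance, choose an optimal cut $(A,B,C)$ with $|C|$ minimum. Name its sides so that $a\ge b$, and move all cells of weight zero to $B$. We call the result the *canonical cut*, and write $m:=a+b$ and $\Delta:=a-b$.

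We have $b>0$. Otherwise $\hat c(C)=0$ and $\gamma>0$, so a positive-weight vertex of $C$ would be optimal by itself. Also, every vertex of $C$ has a neighbor in $A$. Otherwise, moving it to $B$ would preserve equality in (1) and decrease $|C|$.

A *block* is a union of cells. The *defect* of a block $X$ is

$$d(X):=\Phi(a,b)-\Phi\big(w(X),\,m-w(X)\big).$$

For sparsity,

$$d(X)=(w(X)-a)(w(X)-b).\tag{2}$$

**LEMMA 2.1.** *Let $X$ be a block and $J=C\setminus N(X)$.*

1. *$0\le\hat c(J)\le d(X)$. For sparsity, also $w(X)\,w(J)\le d(X)$.*
2. *If $Y$ is a block with $N(Y)\subseteq J$, then $\Phi(w(Y),m-w(Y))\le d(X)$.*
3. *For sparsity, every cell in $A$ has weight at least $\Delta$.*

PROOF. Apply (1) to the cut with one side $X$ and separator $N(X)$. This gives $\hat c(N(X))\ge\Phi(w(X),m-w(X)+w(J))$. Subtracting from $\hat c(C)=\Phi(a,b)$ proves part 1. Part 2 follows from $\Phi(w(Y),m-w(Y))\le\hat c(N(Y))\le\hat c(J)$. For part 3, a cell $K\subseteq A$ has positive weight, and $0\le d(A\setminus K)=w(K)(w(K)-\Delta)$. $\square$

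### 2.3 Why bounded width is not enough

**PROPOSITION 2.2.** *For infinitely many $W$ there is a planar instance in which every minimum quotient vertex-cut has width $\Omega(\log W)$. The same holds for sparsest vertex-cuts with $\Omega(\log\log W)$.*

PROOF. Let $t\ge2$ be a power of two. Take the grid on $\{0,\dots,t\}^2$ and call its vertices *joints*.

*Rounds.* We assign the joints to rounds $0,\dots,L-1$. Round 0 contains only a corner $z$, and every other joint has a neighbor in an earlier round, its *parent*. First add the boundary of the grid, one joint per round. Then, for $j=1,\dots,\log_2t$, add the central crosses of all $4^{j-1}$ current squares simultaneously, one joint of each cross per round. Phase $j$ takes at most $4t/2^j$ rounds.

The edge from a joint to its parent belongs to the round of that joint. All other edges belong to round $L$. If $n_i$ is the number of edges in round $i$, then

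$$L=O(t),\qquad\sum_{i=1}^L\log(2n_i)=O\Big(t+\sum_j\frac{jt}{2^j}\Big)=O(t).$$

*The instance.* Replace each edge by two paths of length two. Their middle vertices are a red *bead* and a blue bead, and both inherit the round of the edge. Attach to $z$ one pendant bead of each color, in round 0.

Let $r=1$ for the quotient and $r=2$ for sparsity. Set $x_0=1/16$. For $i\ge1$, let $u_i$ and $x_i$ be the largest powers of two satisfying

$$u_i\le\frac{x_{i-1}}{12n_i^2},\qquad x_i\le\frac{(u_i/2)^r}{4n_i}.$$

In round $i\ge1$, red beads weigh $(n_i+1)u_i$, blue beads weigh $n_iu_i$, and joints cost $x_i$. Both sequences decrease by a factor of at least 96 per round. Hence, for $i\ge1$:

- the beads of rounds $i$ and later weigh at most $x_{i-1}/2$ in total;
- the joints of rounds $i$ and later cost at most $(u_i/2)^r/2$ in total.

Choose the weights in round 0 so that each color weighs $1/2$. Choose $c(z)$ so that the joints cost $2^{-r}$ in total; then $c(z)\ge x_0$. Joints weigh zero and beads cost 2.

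*The optimum.* Removing all joints and separating the colors gives value 1. Consider any cut $(A,B,C)$ of value at most 1. No bead lies in $C$, so the denominator is $2^{-r}-|a-\frac12|^r$.

Suppose both beads of round 0 lie on one side, say $A$. Let $i$ be the first round with a bead in $B$. This bead is adjacent to a joint of an earlier round, and that joint is adjacent to a bead of its own round, which lies in $A$. The joint is therefore in $C$. Thus $c(C)\ge x_{i-1}>b\ge\Phi(a,b)$, a contradiction.

We may now assume that the red bead of round 0 is in $A$ and the blue one in $B$. Suppose some bead is on the wrong side, and let $i$ be the first round with such a bead. All joints of earlier rounds are in $C$, so $c(C)>2^{-r}-(u_i/2)^r$. If round $i$ has $y$ misplaced blue beads and $y'$ misplaced red beads, they change $a$ by $(n_iy-(n_i+1)y')u_i$. This is a nonzero multiple of $u_i$, because $y\le n_i$ and $n_i,n_i+1$ are coprime. Later rounds weigh at most $u_i/2$. Therefore $|a-\frac12|\ge u_i/2$, and the value exceeds 1, again a contradiction.

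So every bead is on its intended side, and $C$ consists of all the joints. The contact graph contains a subdivided grid and has treewidth at least $t$.

Finally, scale the costs and weights to integers, with $W=1/u_L$. We have $\log(1/u_{i+1})\le r\log(1/u_i)+O(\log(2n_in_{i+1}))$. Hence $\log W=O(t)$ when $r=1$, and $\log W=2^{O(t)}$ when $r=2$. $\square$

## 3. STRUCTURAL THEOREMS

We show that some optimal cut admits a spanning tree whose root paths cross the cut rarely. For sparsity, the crossings can also be drawn from a short list of possibilities.

### 3.1 Definitions and statements

A family $\mathcal F$ of edge sets *traces* a cut $(A,B,C)$ if $G$ has a rooted spanning tree with the following property: for every path from the root, the edges of the path that have an endpoint in $C$ are all contained in one member of $\mathcal F$.

**THEOREM 3.1.** *In every connected graph, some optimal vertex-cut is traced by the family of all sets of at most $k$ edges, where $k=O(\log W)$ for the quotient and $k=O(\log\log W)$ for sparsity.*

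**THEOREM 3.2.** *There is a randomized pseudo-polynomial algorithm that, given a nondegenerate connected planar instance of sparsest vertex-cut, outputs a family of sets of $O(\log\log W)$ edges each. With probability at least $2/3$, this family traces an optimal cut.*

Both proofs grow a block of the canonical cut. A *link* from a block $X$ to a cell $K$ outside it is a path $u,p,u'$ with $u\in X$, $p\in C$ and $u'\in K$.

**LEMMA 3.3.** *Let $R_0\subseteq\dots\subseteq R_s$ be blocks such that $R_0$ is a cell and $A\subseteq R_s$. Suppose every cell of $R_i\setminus R_{i-1}$ has a link from $R_{i-1}$ whose edges lie in a set $E_i$. Then there is a rooted spanning tree in which the edges meeting $C$ on any root path consist of at most two from each $E_i$ and at most two others.*

PROOF. Start with a rooted spanning tree of $R_0$. In step $i$, process each new cell $K$ with its link $u,p,u'$. Add $up$ unless $p$ is already in the tree, and then add $pu'$ and a spanning tree of $K$. In one final step, attach the remaining vertices of $C$ to neighbors in $A$, and attach spanning trees of the remaining cells to neighbors in $C$.

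A vertex of $C$ is always attached to a cell from an earlier step. Hence a root path contains at most two edges meeting $C$ from each step. $\square$

### 3.2 Proof of Theorem 3.1

In a degenerate instance, some optimal $C$ is either a single vertex or a minimal set separating two vertices. In the latter case one cell is adjacent to all of $C$. So $k=2$ suffices, and we turn to the canonical cut.

Let $R_0$ be a heaviest cell. Obtain $R_{i+1}$ from $R_i$ by adding every cell that has a link from $R_i$. Put $U_i:=(A\cup B)\setminus R_i$ and $s_i:=w(U_i)/m$. Note that $N(U_{i+1})\cap N(R_i)=\emptyset$.

**LEMMA 3.4.** *We have $s_1\le1/2$. For $i\ge1$, we have $s_{i+1}\le s_i/2$ for the quotient and $s_{i+1}\le s_i^2/2$ for sparsity.*

PROOF. Let $t=w(R_0)$, and suppose $s_1>1/2$. Then $t<m/2$. Adding cells of $U_1$ one at a time, we find a block $X\subseteq U_1$ with $|w(X)-m/2|\le t/2$. Since $\Phi(a,b)\le\Phi(m/2,m/2)$, its defect is at most $t/2$ for the quotient and $t^2/4$ for sparsity. In both cases this is less than $\Phi(t,m-t)$, contradicting Lemma 2.1 with $Y=R_0$.

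Now let $x=w(U_i\cap A)$ and $y=w(U_i\cap B)$, and consider the blocks $A\setminus U_i$ and $B\setminus U_i$. For the quotient their defects are at most $x$ and $y$, so one is at most $s_im/2$. For sparsity their defects are $x(x-\Delta)$ and $y(y+\Delta)$. One of these is at most $xy\le(s_im)^2/4$, according to whether or not $x-\Delta\le y$.

Apply Lemma 2.1 to the block of smaller defect, with $Y=U_{i+1}$. Since $s_{i+1}\le1/2$, the left side of its inequality is $s_{i+1}m$ for the quotient and at least $s_{i+1}m^2/2$ for sparsity. $\square$

After $O(\log W)$ or $O(\log\log W)$ steps, respectively, $w(U_i)<1/W$. Then $w(U_i)=0$ and $A\subseteq R_i$. Lemma 3.3 completes the proof of Theorem 3.1. $\square$

For sparsity we will also use the bounds

$$w(U_5)\le2^{-31},\qquad w(U_5\cup N(U_5))\le1/2.\tag{3}$$

Indeed, Lemma 3.4 gives $s_4\le2^{-15}$ and $s_5\le2^{-31}$. The block $A\setminus U_4$ has weight at least $m/4$ and defect at most $(s_4m)^2$. Part 1 of Lemma 2.1 then gives $w(N(U_5))\le4s_4^2$.

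### 3.3 Proof of Theorem 3.2

Throughout this subsection the objective is sparsity, $G$ is planar, and $(A,B,C)$ is the canonical cut. The cut appears only in the analysis; the algorithm does not know it.

Define the *scales* $\tau_j:=2^{-2^j}$ for $0\le j\le L$, where $L$ is the first index with $\tau_L<1/(2^8W)$. Then $L=O(\log\log W)$ and $\tau_L\ge(2^8W)^{-2}$. Let $\mu(\tau)$ be the total weight of the cells that each weigh less than $\tau$.

#### 3.3.1 Capacities and flows

Let $\eta:=\tau_L/(2nW)$. If $v$ is a costliest vertex of $C$, then $c(v)\le\lambda\le nW^2c(v)$. We can therefore list pseudo-polynomially many numbers, one of which satisfies $\lambda/(1+\eta)\le\tilde\lambda\le\lambda$. The algorithm builds a family for each number and outputs the union. We analyze the run with this $\tilde\lambda$.

Define the *capacity* $\kappa(v)$ by truncating $c(v)/\tilde\lambda-w(v)$ to $[0,1]$ and rounding up to a multiple of $\eta$. Every $v\in C$ has $c(v)/\lambda\le1$, so $\kappa(v)\le\hat c(v)+2\eta$. Thus

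$$\kappa(v)\ge\min\{1,\hat c(v)\}\ \text{ for all }v\in V,\qquad\kappa(C)\le ab+\tau_L\le1.\tag{4}$$

For a block $X$, an *$X$-flow* assigns nonnegative amounts to paths that start in $X$ and stay in $X$ until their last vertex, which is in $C$. For each $u\in X$, the paths starting at $u$ carry at most $w(u)$, and those having $u$ as an internal vertex carry at most $\kappa(u)$. We write $f(J)$ for the amount that ends in $J\subseteq C$. The flow is *capped* if $f(v)\le\kappa(v)$ for every $v\in C$. Flows in disjoint blocks add up to a flow in their union, which need not be capped.

**LEMMA 3.5.** *Every block $X$ has a capped $X$-flow $f$ with $f(C)=w(X)\big(1-w(X\cup N(X))\big)$. This flow satisfies*

$$f(J)\ge\kappa(J)-d(X)-\tau_L\qquad\text{for all }J\subseteq C.$$

PROOF. Let $\rho=1-w(X\cup N(X))$. Split each vertex $u$ into an arc of capacity $\kappa(u)$. For $u\in X$, supply $\rho\,w(u)$ at the head of this arc, and join the head to the tails of the neighbors' arcs with infinite capacity. The heads of the arcs of $C$ are sinks.

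Consider a finite cut in this network, and let $X'\subseteq X$ be the set of vertices whose heads are on the source side. The cut has capacity at least $\kappa(N(X'))+\rho\,w(X\setminus X')$. By (1) and (4), $\kappa(N(X'))\ge\rho\,w(X')$. So the whole supply can be routed.

Since $\rho\ge m-w(X)$, we have $f(C)\ge ab-d(X)$. As $f$ is capped, $\kappa(J)-f(J)\le\kappa(C)-f(C)\le d(X)+\tau_L$. $\square$

#### 3.3.2 From flows to dimensions

We use the following representation theorem for gammoids.

**FACT 3.6** ([11, 8]; see also [6]). *Given a digraph with $s$ designated sources, one can assign its nodes vectors in an $s$-dimensional space such that the rank of every node set $T$ equals the maximum number of node-disjoint paths from the sources to $T$. Paths of length zero are allowed. The algorithm runs in randomized polynomial time with exponentially small failure probability.*

We take the field to have more than $n$ elements, and assume from now on that the representations are correct.

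For $Z\subseteq V$, define a digraph $D_Z$. Each vertex $u$ has $\kappa(u)/\eta$ *copies* and $w(u)/\eta$ *ordinary sources*. Each of these nodes has an arc to every copy of every neighbor of $u$. In addition, each copy of a vertex of $Z$ has a *private source*, whose only arc goes to that copy. There are at most $(1+|Z|)/\eta$ sources in all.

Let $S_u$ be the span of the copies and ordinary sources of $u$, and let $P_v:=\sum_{u\in N(v)}S_u$. For a block $X$, let $T_X$ consist of:

- the copies of vertices in $C$;
- the ordinary sources of vertices outside $X$;
- the private sources of vertices in $Z\setminus C$.

Let $\pi_X$ be the quotient map by the span of $T_X$, and define

$$\operatorname{gain}_X(v):=\eta\cdot\dim\pi_X(P_v).$$

Informally, this is the additional flow that $X$ can bring to $v$ after $C$ has been filled as far as possible.

**LEMMA 3.7.** *The following hold in $D_Z$.*

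1. *If $u\notin X$, then $\pi_X(S_u)=0$.*
2. *Suppose every capped $X$-flow sends at most $h$ to $C\setminus Z$. Let $f$, $g$ and $f+g$ be $X$-flows, with $f$ capped. Then for all $J\subseteq C$,*
$$\sum_{v\in J}\operatorname{gain}_X(v)\ge f(C\setminus Z)+g(J)-h.$$

PROOF. If $u\notin X$, every path from a source to a copy or ordinary source of $u$ meets $T_X$. Disjoint paths can be stopped at their first node in $T_X$. Adding these nodes to $T_X$ therefore does not increase its rank, which proves part 1.

For part 2, let $t$ be the number of sources in $T_X$. Take disjoint paths to $T_X$, each stopped at its first node in $T_X$. At most $t$ of them are trivial, and at most $\kappa(C\cap Z)/\eta$ end in copies of $C\cap Z$. The others start at ordinary sources of $X$ and run through copies of $X$ to copies of $C\setminus Z$. After projecting them to $G$, shortcutting repeated vertices and giving each the amount $\eta$, they form a capped $X$-flow. Hence

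$$\operatorname{rank}T_X\le t+\frac{\kappa(C\cap Z)+h}{\eta}.$$

Let $T'$ be $T_X$ together with the copies and ordinary sources of every vertex adjacent to a vertex of $J$. We construct a fractional packing of paths to $T'$. Use the $t$ trivial paths and the private arcs into copies of $C\cap Z$. Add the paths of $f$ that end in $C\setminus Z$, and the paths of $g$ that end in $J$, the latter with their last edge removed. Scale the amounts of $f$ and $g$ by $1/\eta$ and spread them evenly over sources and copies. Every node has load at most 1. By integrality of maximum flow,

$$\operatorname{rank}T'\ge t+\frac{\kappa(C\cap Z)+f(C\setminus Z)+g(J)}{\eta}.$$

The difference between the two ranks is at most $\sum_{v\in J}\dim\pi_X(P_v)$. $\square$

#### 3.3.3 Short lists of vertices and edges

The next lemma adapts the treatment of highly reachable vertices in [6]. We attach a subspace to each vertex instead of a single vector, and this makes the size of the list independent of $\eta$.

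**LEMMA 3.8.** *Let $\sigma=\tau^2$ for a scale $\tau$. One can compute a set $Z$ of at most $\sigma^{-4}$ vertices that contains every $v\in C$ with the following two properties: $\kappa(v)\ge\sigma$, and there are blocks $X_1,X_2,X_3$ with $X_1\cap X_2\cap X_3=\emptyset$ and $\operatorname{gain}_{X_i}(v)\ge\sigma$ in $D_\emptyset$ for $i=1,2,3$.*

PROOF. Consider only vertices of capacity at least $\sigma$. Give them Vandermonde vectors $y_v$ of dimension $1/\sigma$, so that any $1/\sigma$ of these vectors are independent. The spaces

$$M_v:=P_v\otimes P_v\otimes P_v\otimes\langle y_v\rangle$$

lie in a common space of dimension $\eta^{-3}\sigma^{-1}$. Add them up in any order. Put $v$ in $Z$ if adding $M_v$ increases the dimension of the sum by at least $(\sigma/\eta)^3$. Then $|Z|\le\sigma^{-4}$.

Let $v$ have the two properties. By (4), at most $1/\sigma$ of the vertices under consideration lie in $C$. So some linear functional $\ell$ is nonzero on $y_v$ and vanishes on $y_u$ for all the other such $u\in C$. Consider the map $\pi_{X_1}\otimes\pi_{X_2}\otimes\pi_{X_3}\otimes\ell$. Its rank on $M_v$ is at least $(\sigma/\eta)^3$.

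The map vanishes on $M_u$ for every $u\ne v$. For $u\in C$ this follows from the choice of $\ell$. If $u\notin C$, the cell of $u$ lies outside some $X_i$. Then no neighbor of $u$ is in $X_i$, and $\pi_{X_i}(P_u)=0$ by Lemma 3.7. Hence $M_v$ increases the dimension by at least $(\sigma/\eta)^3$, wherever it occurs in the order. $\square$

A vertex of $Z$ may have large degree, so we also need to select edges at it.

**LEMMA 3.9.** *For each $p\in Z$ one can compute a distribution on $N(p)$ that gives every block $X$ probability at least $\operatorname{gain}_X(p)/(1+|Z|)$, where the gain is taken in $D_Z$.*

PROOF. If $P_p=0$, any distribution works. Otherwise choose a basis of $P_p$ in which each vector is taken from $S_u$ for some neighbor $u$. Pick a basis vector uniformly and return its neighbor. The basis has at most $(1+|Z|)/\eta$ vectors. By Lemma 3.7, at least $\dim\pi_X(P_p)$ of them come from neighbors in $X$. $\square$

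A *sample at scale $\tau$* is produced as follows. Compute the set $Z$ of Lemma 3.8, so that $|Z|\le\tau^{-8}$. For each $p\in Z$, draw $\lceil10\tau^{-19}\ln(nW)\rceil$ independent neighbors from its distribution, and keep the edges from $p$ to them. The sample has $O(\tau^{-27}\log(nW))$ edges.

#### 3.3.4 One step along sampled edges

**PROPOSITION 3.10.** *Let $\tau$ be a scale, let $U\subseteq U_5$ be a block that meets $A$, and let $X$ be a block disjoint from $U$. Draw a sample at scale $\tau$. With probability at least $1-(nW)^{-7}$, the cells of $U$ that have no link from $X$ within the sample weigh at most*

$$2^7\big(d(X)+\mu(\tau)+\tau\big)$$

*in total.*

PROOF. Consider the pairs $(p,Y)$ in which $p\in Z$, the set $Y$ is a cell or is $X$, and $Y$ has probability at least $\tau^{19}$ at $p$. There are at most $n(n+1)$ such pairs. With the stated probability, the sample contains an edge from $p$ to $Y$ for every one of them. Assume this happens.

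Call a cell *heavy* if it weighs at least $\tau$; there are at most $1/\tau$ heavy cells. Let $Q$ be the union of the heavy cells of $U$ that have no sampled link from $X$. Write $x=w(Q)$ and $\mu=\mu(\tau)$.

Since $U$ meets $A$, Lemma 2.1 and (3) give $\Delta\le2^{-31}$. By (2), the blocks $A\setminus Q$ and $B\setminus Q$ have defect at most $x(x+\Delta)\le2^{-30}x$. Put $\xi:=2^{-30}x+\tau$. Lemma 3.5 provides capped flows $f_A,f_B$ in these blocks with

$$f_A(J),\ f_B(J)\ge\kappa(J)-\xi\qquad\text{for all }J\subseteq C.\tag{5}$$

*Claim. Every capped $Q$-flow $g$ satisfies $g(C\setminus Z)\le h:=14\xi+2\mu+4\tau$.*

To prove the claim, work in $D_\emptyset$ with the blocks

$$X_1=A\cup Q,\qquad X_2=B\cup Q,\qquad X_3=(A\cup B)\setminus Q.$$

They have empty intersection. Apply Lemma 3.7 to the pairs $(f_A,g)$, $(f_B,g)$ and $(f_A,f_B)$, respectively, with $\kappa(C)$ as the upper bound on capped flows. By (5) and $g\le\kappa$,

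$$\sum_{v\in J}\operatorname{gain}_{X_i}(v)\ge g(J)-2\xi\qquad\text{for all }J\subseteq C\text{ and }i=1,2,3.$$

We discard three kinds of vertices of $C$.

First, discard those with $\operatorname{gain}_{X_i}(v)<g(v)/2$ for some $i$. By the last inequality they receive at most $4\xi$ from $g$ for each $i$, hence at most $12\xi$ in all.

Second, discard the set $J$ of vertices adjacent to no heavy cell of $A\setminus Q$. Every flow path stays in one cell until its last vertex, so $f_A(J)\le\mu$. Thus $g(J)\le\kappa(J)\le\mu+\xi$. Do the same for $B\setminus Q$.

Each remaining vertex with $g(v)>0$ is adjacent to three distinct heavy cells. If there are $t$ such vertices, Euler's formula for their bipartite incidence graph with the heavy cells gives $3t\le2(t+1/\tau)$, so $t\le2/\tau$. Third, discard those with $g(v)<2\tau^2$. They receive at most $4\tau$.

Every vertex that is left and receives flow has its capacity and all three gains at least $\tau^2$. It lies in $Z$ by Lemma 3.8. This proves the claim.

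Now work in $D_Z$. Let $g$ and $f$ be the flows that Lemma 3.5 provides for $Q$ and $X$. By (3), $g(C)\ge x/2$. Let $J\subseteq C\cap Z$. The claim and Lemma 3.7, applied to the pair $(0,g)$, give

$$\sum_{p\in J}\operatorname{gain}_Q(p)\ge g(J)-h.\tag{6}$$

Next split $f$ into the paths ending outside $Z$ and those ending in $Z$. Lemma 3.7 for this pair, with upper bound $\kappa(C\setminus Z)$, and then Lemma 3.5 give

$$\sum_{p\in J}\operatorname{gain}_X(p)\ge f(C\setminus Z)+f(J)-\kappa(C\setminus Z)\ge g(J)-d(X)-\tau.\tag{7}$$

No $p\in C\cap Z$ has both gains at least $\tau^9$. Otherwise, by Lemma 3.9, both $X$ and $Q$ would have probability at least $\tau^{18}$ at $p$. Some cell of $Q$ would then have probability at least $\tau^{19}$, and the sample would link it to $X$.

So $C\cap Z$ is covered by the set on which $\operatorname{gain}_Q<\tau^9$ and the set on which $\operatorname{gain}_X<\tau^9$. On each set the corresponding gains sum to at most $\tau^9|Z|\le\tau$. The claim, (6) and (7) now yield

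$$x/2\le g(C)\le h+(h+\tau)+(d(X)+2\tau)=28\cdot2^{-30}x+d(X)+4\mu+39\tau.$$

Hence $x\le3d(X)+12\mu+117\tau$. The cells that are not heavy add at most $\mu$. $\square$

#### 3.3.5 Two steps for each scale

The algorithm draws two independent samples at each of the scales $\tau_1,\dots,\tau_L$. Its family $\mathcal F$ consists of all sets made of at most 12 arbitrary edges and at most two edges from each sample. These sets have $O(\log\log W)$ edges. Since $\prod_j\tau_j^{-1}\le\tau_L^{-2}$,

$$|\mathcal F|\le n^{O(1)}\prod_{j=1}^LO\big(\tau_j^{-27}\log(nW)\big)^4\le n^{O(1)}\,\tau_L^{-216}\,(\log(nW))^{O(L)}=(nW)^{O(1)}.$$

To show that $\mathcal F$ traces the canonical cut, we continue the growth of Section 3.2 from $R_5$ using only sampled links. Let $U$ be the block not yet reached, initially $U_5$. A *step* chooses a block $X$ disjoint from $U$, takes an unused sample, and removes from $U$ all cells that the sample links to $X$. We stop as soon as $U\cap A=\emptyset$. Each sample is independent of the blocks $U$ and $X$ it is used with, so Proposition 3.10 applies to every step.

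Write $\mu_j=\mu(\tau_j)$. We show that after using the samples up to scale $\tau_j$,

$$w(U)\le2^8(\mu_j+\tau_j).\tag{8}$$

This is trivial for $j=0$. Assume it for some $j<L$. By Proposition 3.10, it suffices to make one step at scale $\tau_{j+1}=\tau_j^2$ with $d(X)\le\mu_{j+1}+\tau_{j+1}$.

For the first step take $X=A\setminus U$, whose defect is at most $w(U)^2$. If $w(U)^2\le\mu_{j+1}+\tau_{j+1}$, we are done. Otherwise the step leaves unreached weight

$$s\le2^8w(U)^2\le2^8\cdot2^{-31}\cdot2^8(\mu_j+\tau_j)\le(\mu_j+\tau_j)/4.$$

Let $U$ now denote the new unreached block, of weight $s$. For the second step we find a block of defect at most $\tau_j^2$.

If $s\le\tau_j$, take $A\setminus U$ again. Otherwise $\mu_j\ge3s$. The reached cells lighter than $\tau_j$ then weigh at least $2s$, so those on one of the two sides weigh at least $s$.

- If that side is $B$, add these cells to $A\setminus U$ one at a time, stopping as soon as the weight exceeds $a-\tau_j$. The resulting weight is $a-\delta$ with $0\le\delta<\tau_j$.
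- If that side is $A$, add them to $B\setminus U$, stopping as soon as the weight is at least $b$. The resulting weight is $b+\delta$ with $0\le\delta<\tau_j$.

In both cases (2) gives defect $\delta(\delta-\Delta)\le\tau_j^2$. This establishes (8) for $j+1$.

At the last scale $\mu_L=0$, so (8) gives $w(U)<1/W$. Thus all of $A$ has been reached, and Lemma 3.3 shows that $\mathcal F$ traces the cut. The 12 arbitrary edges cover the five initial steps and the final step of that lemma. The failure probabilities of the at most $2L$ steps and of the representations sum to less than $1/3$. This proves Theorem 3.2. $\square$

## 4. ALGORITHM FOR TRACED CUTS

In this section $G$ is a simple plane triangulation, and the objective is either the quotient or sparsity.

**THEOREM 4.1.** *Given a family $\mathcal F$ of sets of at most $k$ edges, one can find deterministically, in time $(nW|\mathcal F|2^k)^{O(1)}$, a vertex-cut whose value is at most that of every cut traced by $\mathcal F$.*

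**Algorithm outline.** We encode a cut by local pieces around its cut vertices, subject to linear consistency conditions. We minimize cost over multisets of such pieces, allowing them to overlap. Any consistent multiset defines an integer potential on the faces, from which we extract a cut. Measuring enclosed weight by a linear function, and undoing overlaps by averaging, are ideas of Park and Phillips [9]; they were applied to vertex-cuts in [2].

### 4.1 Tiles

A *dart* is a pair $(v,e)$ of a vertex and an incident edge. Let $f^-$ and $f^+$ be the faces just before and just after $e$, counterclockwise around $v$. A *tile* is a tuple $(v,e,i,j)$ with $i,j\in\{0,1\}$, thought of as labels for these two faces. Its *boundary* is the formal integer combination

$$\partial(v,e,i,j):=[v,f^+,j]-[v,f^-,i]+(j-i)[e].$$

Extend $\partial$ additively to multisets of tiles. A multiset $y$ is *closed* if $\partial y=0$.

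Let $y$ be closed. For a face $f$ at $v$, the two darts of $v$ bordering $f$ have equally many tiles that give $f$ the label $i$; call this number $n_i(v,f)$. It follows that every dart at $v$ has the same number $\nu(v)$ of tiles, and $n_0(v,f)+n_1(v,f)=\nu(v)$.

The *jump* of a dart is the sum of $j-i$ over its tiles, which equals $n_1(v,f^+)-n_1(v,f^-)$. The jumps around a vertex sum to zero. The two darts of an edge $e$ have opposite jumps, because the coefficient of $[e]$ vanishes. By planarity there is an integer potential $\varphi$ on the faces, zero on the outer face, such that every dart has jump $\varphi(f^+)-\varphi(f^-)$.

Consequently $\ell(v):=\varphi(f)-n_1(v,f)$ is the same for all faces $f$ at $v$, and these faces satisfy

$$\ell(v)\le\varphi(f)\le\ell(v)+\nu(v).\tag{9}$$

Define

$$\operatorname{cost}(y):=\sum_vc(v)\nu(v),\qquad\gamma(y):=\sum_vw(v)\nu(v),\qquad\beta(y):=\sum_vw(v)\ell(v)\bmod1.$$

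These quantities extend to additive functions of all multisets. To obtain the extension, read $\nu(v)$ and $n_1(v,f)$ from one fixed dart at $v$, and compute $\varphi(f)$ by summing jumps along a fixed dual path. Both $\beta$ and $\gamma$ are multiples of $1/W$, and every tile has nonnegative cost and nonnegative $\gamma$.

### 4.2 A traced cut yields a closed multiset

Let $(A,B,C)$ be a cut traced by $\mathcal F$. Label a face 1 if it has a vertex in $B$, and 0 otherwise. Let $y^*$ have one tile for each dart at a vertex of $C$, carrying the labels of its two faces.

If the labels differ across an edge, both endpoints are in $C$. Indeed, they lie on a face with no vertex of $B$, and both are adjacent to a vertex of $B$. Hence $y^*$ is closed. Its function $\nu$ is the indicator of $C$, and its function $\ell$ is the indicator of $B$ up to an additive integer. Thus

$$\operatorname{cost}(y^*)=c(C),\qquad\gamma(y^*)=w(C),\qquad\beta(y^*)\equiv w(B)\pmod1.$$

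The edges outside the tracing tree form a spanning tree of the dual, of maximum degree three. Root this dual tree. For a face $f$, let $y_f$ consist of the tiles of $y^*$ whose face $f^+$ lies in the subtree of $f$. Then $y_f$ is the sum of at most three tiles and the multisets of at most three children. At the root, $y_f=y^*$.

**PROPOSITION 4.2.** *From $\mathcal F$ one can compute a set $\mathcal B$ of size $n|\mathcal F|^22^{O(k)}$ that contains $\partial y_f$ for every traced cut and every face $f$.*

PROOF. Let $S$ be the set of faces in the subtree of $f$. Regroup $\partial y_f$ so that each tile $(v,e,i,j)$ of $y^*$ contributes

$$\mathbf 1_{f^-\in S}\,[v,f^-,i]+\mathbf 1_{f^+\in S}\big((j-i)[e]-[v,f^-,i]\big).$$

If neither face is in $S$, this is zero. If both are, it equals $(j-i)[e]$, which is zero or is cancelled by the other dart of $e$.

The only contributions that remain come from edges that meet $C$ and lie on the boundary of $S$. This boundary is empty or is a fundamental cycle of the tracing tree. The contributing edges therefore lie in the union of two members of $\mathcal F$ and one further edge. Each of the at most $4k+2$ darts of such a union has a constant number of possible contributions, and we enumerate them all. $\square$

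### 4.3 The dynamic program

Add to $\mathcal B$ the zero boundary and the boundaries of single tiles. Maintain a table indexed by triples $(\partial y,\beta(y),\gamma(y))$ with $\partial y\in\mathcal B$ and $\gamma(y)\le1$. Each entry stores the cheapest multiset found so far with that index.

Initialize the table with the empty multiset and the single tiles. In each of $2n$ rounds, form all sums of six stored multisets and update the entries. Multiplicities are at most $6^{2n}$ and are stored in binary.

There are fewer than $2n$ faces. By Proposition 4.2, additivity, and induction up the dual tree, the entry with the index of $y_f$ ends with cost at most $\operatorname{cost}(y_f)$. In particular, the table contains a closed multiset with the same $\beta$ and $\gamma$ as $y^*$ and with cost at most $c(C)$.

### 4.4 A closed multiset yields a cut

For a closed multiset $y$ and an integer $t$, define

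$$B_t:=\{v:t\le\ell(v)\},\qquad C_t:=\{v:\ell(v)<t\le\ell(v)+\nu(v)\},$$

and let $A_t$ contain the remaining vertices. Adjacent vertices share a face, so by (9) each $(A_t,B_t,C_t)$ is a vertex-cut. At most $2n+1$ of these *level cuts* are distinct.

**PROPOSITION 4.3.** *Let $a,b,\gamma\ge0$ sum to 1, with $\Phi(a,b)+\gamma>0$. If $y$ is closed, $\beta(y)\equiv b$ and $\gamma(y)=\gamma$, then some level cut has value at most $\operatorname{cost}(y)/(\Phi(a,b)+\gamma)$.*

PROOF. Let $a_t,b_t,\gamma_t$ be the weights of the level cuts. Summing over a sufficiently large interval of integers $t$ gives

$$\sum_tc(C_t)=\operatorname{cost}(y),\qquad\sum_t\gamma_t=\gamma,\qquad\sum_tb_t\equiv b\pmod1.$$

By averaging, it suffices to prove $\sum_t\Phi(a_t,b_t)\ge\Phi(a,b)$.

Put $x_t=\min\{a_t,b_t\}$ and $x=\min\{a,b\}$. The interval $[b_t,b_t+\gamma_t]$ has distance $x_t$ from the integers. The Minkowski sum of these intervals is an integer translate of $[b,b+\gamma]$, which has distance $x$ from the integers. Hence $\sum_tx_t\ge x$. This settles the quotient.

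For sparsity, $a_tb_t=x_t(1-\gamma_t-x_t)$ and $ab=x(1-\gamma-x)$. Suppose some $x_t\ge x$. The function $z\mapsto z(1-\gamma_t-z)$ is nondecreasing on $[0,x_t]$, and $\gamma_t\le\gamma$, so $a_tb_t\ge ab$. Otherwise every $t$ satisfies $a_tb_t\ge x_t(1-\gamma-x)$, and summing gives the result. $\square$

PROOF OF THEOREM 4.1. Run the dynamic program and return the best level cut of any closed multiset in the table. Section 4.3 and Proposition 4.3 give the guarantee. $\square$

## 5. IMPLICATIONS

We return to the original integer weights.

### 5.1 The width of optimal cuts

**THEOREM 5.1.** *Every connected planar instance has a minimum quotient vertex-cut of width $O(\log W)$ and a sparsest vertex-cut of width $O(\log\log W)$. Both bounds are tight up to constant factors for infinitely many $W$.*

PROOF. If a cut is traced by sets of at most $k$ edges, its contact graph has radius at most $k$. A planar graph of radius $k$ has treewidth at most $3k+1$ [13]. Apply Theorem 3.1 and Proposition 2.2. $\square$

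### 5.2 Sparsest vertex-cuts

**THEOREM 5.2.** *There is a randomized algorithm that, given a planar graph with nonnegative integer vertex costs and weights, runs in time polynomial in $W$ and the input length and outputs a vertex-cut. With probability at least $2/3$, this cut has minimum sparsity.*

PROOF. We first pass to a triangulation, much as in [2]. Assume $n\ge3$, and add edges to make $G$ a simple triangulation. Subdivide each added edge, and place in every face a new vertex adjacent to its whole boundary. Give all new vertices cost and weight zero. The result is a simple triangulation containing $G$ as an induced subgraph. Its cuts restrict to cuts of $G$, and every cut of $G$ extends by putting the new vertices in $C$. Both operations preserve the value.

On this triangulation, apply Theorem 3.2 followed by Theorem 4.1. Also run the procedure for degenerate instances, and return the best cut found. $\square$

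Repeating the algorithm makes the failure probability exponentially small.

With binary weights the problem is NP-hard. Take a star whose center has cost 1 and weight 0, and whose leaves have cost 5 and weights given by an instance of PARTITION. Sparsity $4/W^2$ is attainable exactly when the instance is solvable.

**COROLLARY 5.3.** *For planar graphs with costs and weights in binary, a vertex-cut of sparsity at most $1+\epsilon$ times the minimum can be found, with probability at least $2/3$, in time polynomial in the input length and $1/\epsilon$.*

PROOF. Assume $\epsilon<1/4$. Minimizing sparsity is equivalent to minimizing $c(C)/D$, where

$$D=\frac{ab}{a+b+\gamma}+\gamma=\frac{(a+\gamma)(b+\gamma)}{a+b+\gamma}.$$

The function $D$ is homogeneous, and its partial derivatives lie in $[0,1]$. Fix an optimal cut with $a\ge b$ and denominator $D^*$. Then $1/2\le D^*\le W$ and $D^*\le b+\gamma\le2D^*$.

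Try all powers of two $s$ in $[1/2,W]$; one satisfies $s\le D^*<2s$. Truncate every weight at $4s/\epsilon$, and round it down to a multiple of $\epsilon s/n$. In these units the total weight is at most $4n^2/\epsilon^2$, so Theorem 5.2 solves the new instance in polynomial time.

No cut's denominator increases. In the fixed optimal cut, only vertices of $A$ can be truncated. If any is, then $A$ still weighs at least $4s/\epsilon$, and the denominator is at least $(1-\epsilon)(b+\gamma)\ge(1-\epsilon)D^*$. Rounding loses at most a further $\epsilon s$. The cut found is thus within a factor $1/(1-2\epsilon)$ of optimal. Rescale $\epsilon$. $\square$

### 5.3 Quotient vertex-cuts

**THEOREM 5.4.** *A minimum quotient vertex-cut of a planar graph with nonnegative integer costs and weights can be found deterministically in time $n^{O(\log W)}$.*

PROOF. Triangulate as above. By Theorem 3.1, it suffices to apply Theorem 4.1 to the family of all sets of $O(\log W)$ edges. $\square$

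In particular, this problem is not strongly NP-hard unless every problem in NP has a quasi-polynomial time algorithm.

## 6. CONCLUDING REMARKS

The main question left open is whether planar minimum quotient vertex-cut with arbitrary costs has a pseudo-polynomial algorithm. Proposition 2.2 shows that root paths may have to cross the cut $\Omega(\log W)$ times. Our lists of $\tau^{-O(1)}$ candidates at scale $\tau$ are too long for so many crossings. One would need to use each crossing to narrow down the next.

We made no attempt to optimize the exponent in Theorem 5.2, which is very large. Randomness enters through the gammoid representations and the sampling of edges. Koana and Kumabe [5] recently derandomized cut covering for kernelization, and it would be interesting to know whether their method extends to the subspaces used in Lemmas 3.8 and 3.9.
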